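# On the Exact Cost of Unequal Simulation Times in Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Monte Carlo Tree Search (MCTS) keeps $M$ workers occupied with simulations, and the regret analysis of Liu et al. (2020a) treats these simulations as equally long. We determine what the best possible algorithm loses when their lengths range over $[1,\rho]$. On depth-2 trees with many actions and many more workers, the minimax excess regret over sequential UCT converges to exactly $1+\lceil\log_2\rho\rceil$ per worker. A cost of $(1-\eta)S\log_2\rho$ persists with only polylogarithmically many actions, for every algorithm that sustains speedup $S$, even one that uses extra workers or lets some idle. We match this leading constant for all numbers of workers and actions, at the price of a constant factor in the sequential regret bound. In contrast, WU-UCT can lose $\Omega(M\rho)$ with two actions. The optimal algorithms score unfinished simulations as *virtual wins*.

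## 1 Introduction

MCTS (Kocsis & Szepesvári, 2006) is a standard method for planning and game playing, and it spends most of its time on simulations. Parallel versions hand these simulations to $M$ workers (Chaslot et al., 2008). Liu et al. (2020a) placed the common parallel algorithms in one framework, in which a worker receives a new simulation as soon as its last one ends. They proposed to judge such algorithms by their *excess regret* over sequential search. For WU-UCT (Liu et al., 2020b) with $n$ rollouts on a depth-2 tree with gaps $\Delta_k$, their Theorem 2 states the regret bound

$$\sum_{k:\Delta_k>0}\Big[\Big(\frac8{\Delta_k}+2\Delta_k\Big)\ln n+\Delta_k\Big]+\frac{4M}{\sqrt{\ln n}}\sum_k\Delta_k^2. \tag{1}$$

Their argument lets every simulation last for the same number of rollouts. A footnote says that unequal lengths only add a term independent of $n$. Unequal lengths are the usual case, since a playout may end in a quick loss or a slow win. We therefore ask: *how large must this term be, for the best possible algorithm?*

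The answer is one unit of regret per worker for each doubling of the ratio $\rho$ between the longest and the shortest simulation (Thm. 1). This cost survives with few actions and a weaker speedup requirement (Thm. 2). In particular, no algorithm in the framework satisfies (1) once simulation times may differ. The cost of WU-UCT is exponentially larger in $\log\rho$ than necessary (Thm. 3). Two algorithms show that the lower bounds are sharp (Thms. 4 and 5). We use none of the theorems of Liu et al. (2020a).

## 2 Preliminary: Parallel MCTS with a Clock

A *task* is a depth-2 tree with $K\ge2$ actions at the root. Each simulation of action $k$ draws an independent pair $(V,D)$ from an unknown distribution $\nu_k$ on $[0,1]\times[1,\rho]$. A simulation started at time $t$ occupies a worker until time $t+D$, when its return $V$ is revealed. The two coordinates may be dependent. Write

$$\mu_k=\mathbb E_{\nu_k}[V],\qquad \Delta_k=\max_j\mu_j-\mu_k,\qquad H=\sum_{k:\Delta_k>0}\frac1{\Delta_k},\qquad p_k(y)=\nu_k(D\ge y).$$

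The master starts $n\ge\max\{K,3\}$ simulations in total. It knows $M,K,\rho,n$, may randomize, and computes in zero time. At time $t$ it sees the clock and all results completed by then. A worker starts at most $\lceil\rho\rceil$ simulations in any half-open time interval of length $\rho$.

Let $Q_k$ be the mean observed return of action $k$. Let $N_k$ and $O_k$ count its finished and unfinished simulations, and put $\overline N_k=N_k+O_k$. WU-UCT tries every action once and then maximizes

$$Q_k+\sqrt{2\ln\Big(\sum\nolimits_j\overline N_j\Big)\Big/\overline N_k}. \tag{2}$$

With one worker this is sequential UCT. By the proof of Theorem 1 of Auer et al. (2002), after $n$ rollouts of UCT every suboptimal action satisfies

$$\mathbb E[N_k]\le \frac{8\ln n}{\Delta_k^2}+1+\frac{\pi^2}3\le\frac{13\ln n}{\Delta_k^2}. \tag{3}$$

**Main challenges.** Unequal times cause two problems. The returns that arrive first may be a biased sample. Moreover, while the master waits for one slow result, the other workers may start about $M\rho$ rollouts, all of which count toward the regret.

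## 3 Overview of the Main Results

Suppose that the best action reveals itself only at time $\rho$. Until then, the master would like to occupy its workers with a few long simulations. At time $t$, however, it has not seen any simulation run for longer than $t$. It cannot distinguish an action that takes slightly longer than $t$ from one that takes time $\rho$. On a hard task, each rollout therefore only doubles a worker's clock. The worker starts wrong rollouts at times close to $0,1,2,4,\dots$, which is $1+\lceil\log_2\rho\rceil$ rollouts before time $\rho$.

The same count can be achieved on every task. Start a batch of simulations of each action, and score each unfinished one as a win. An action with gap $\Delta$ can lead at time $t$ only if about a $\Delta$ fraction of its batch is still running. A new simulation of that action then lasts at least $t$ with probability about $\Delta$ or more. Each unit of expected regret thus buys one doubling of a worker's clock.

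## 4 Unequal Simulation Times: Theory and Implications

### 4.1 What Is Being Measured?

**Speedup.** An algorithm is *busy* if each of its $M$ workers receives a simulation at time $0$ and whenever it finishes one, until $n$ have been started. Every algorithm in the framework of Liu et al. (2020a) is busy.

More generally, let $W(x)$ be the total time that all workers spend simulating during $[0,x]$. An algorithm *sustains speedup $S$* if, on every task, $W(x)\ge Sx$ for all $x$ up to the start of its last simulation. It may use any number of workers and let them idle. A busy algorithm sustains speedup $M$. Our lower bounds do not cover algorithms that stall at first and catch up later.

**Performance loss.** If the $i$th simulation started is of action $a_i$, then $\mathrm{Regret}_{\mathbb A}(n)=\mathbb E\sum_{i\le n}\Delta_{a_i}$. The minimax excess regret is

$$\mathcal E(M,K,\rho,n)=\inf_{\text{busy }\mathbb A}\ \sup_{\text{tasks}}\ \big[\mathrm{Regret}_{\mathbb A}(n)-\mathrm{Regret}_{\mathrm{UCT}}(n)\big].$$

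The comparison is with the actual regret of UCT on the same task.

### 4.2 How Small Can Excess Regret Be?

From now on, let

$$\kappa=1+\lceil\log_2\rho\rceil,\qquad \gamma=\Big(\frac{2K\ln n}{M}\Big)^{1/6}.$$

**Theorem 1.** *If $n\ge M\lceil\rho\rceil$ and $\gamma\le1$, then*

$$\kappa-\kappa(\kappa+1)K^{-1/(\kappa+1)}-7\gamma^6\ \le\ \frac{\mathcal E(M,K,\rho,n)}M\ \le\ \kappa+31\gamma\rho K.$$

*Hence, for fixed $\rho$, if $K\to\infty$ and $K^7\ln n/M\to0$, then*

$$\mathcal E(M,K,\rho,n)/M\ \longrightarrow\ 1+\lceil\log_2\rho\rceil.$$

*The lower bound holds already for tasks with deterministic returns and simulation times.*

The limit applies to budgets from $M\lceil\rho\rceil$ up to nearly exponential in $M$. No choice of tree policy, pseudo statistics or synchronization rule can lower it.

### 4.3 Do Few Actions or Extra Workers Help?

The tasks behind Thm. 1 have many actions and large gaps, and its proof follows individual workers. The next theorem removes all three features.

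**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every $\rho\ge C_\eta$, some $K\le(\ln\rho)^{C_\eta}$ has the following property. Let $S\ge1$ and $n\ge S\rho$, and let $\mathbb A$ sustain speedup $S$. Then there is a task with $K$ actions, $\sum_k\Delta_k\le1$ and $H\le\rho^\eta$ on which*

$$\mathrm{Regret}_{\mathbb A}(n)\ge(1-\eta)\,S\log_2\rho.$$

On these tasks UCT has regret at most $13\rho^\eta\ln n$, and (1) is $O(\rho^\eta\ln n+M)$. Taking $S=M\ge\rho$ and $n=M\lceil\rho\rceil$ shows that every busy algorithm exceeds (1) by a factor $\Omega(\log\rho)$ on some task.

The number of actions is optimal up to the exponent. Indeed, regret $2KM+O(H\ln n+1)$ is always achievable (Appendix B.4), so $K=\Omega(\log\rho)$ is necessary.

### 4.4 Rethinking WU-UCT

**Theorem 3.** *Let $M\ge6$ be even, $\rho\ge2$, $16\ln(M\lceil\rho\rceil)<M$ and $n\ge M\lceil\rho\rceil$. There is a task with two actions and gap $1/4$ on which WU-UCT has regret at least $M\rho/32$.*

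UCT has regret at most $52\ln n$ on this task. Since $\rho$ may be exponential in $M$, WU-UCT can suffer linear regret for exponentially many rollouts. Counting the unfinished simulations removes the exploration bonus of the best action, while its observed mean contains only its quick losses.

## 5 Theory in Practice: Virtual Wins

**Algorithm design.** We designate some simulations as *tests* at the moment they start. Given $s$ tests of action $k$, define

$$\ell_k=\frac{\text{sum of the finished tests' returns}}s,\qquad w_k=\frac{\text{number of unfinished tests}}s,\qquad u_k=\ell_k+w_k.$$

Thus $u_k$ scores each unfinished test as a win. Let $u^*$ and $\ell^*$ be the largest values of $u_k$ and $\ell_k$ among the actions being tested.

**Algorithm 1 (many workers).** The input is any sequential algorithm $\mathbb A_{\rm seq}$ that chooses actions from past returns. Put $s=\lceil M/(2K)\rceil$ and $b=\lceil\gamma M\rceil$.

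1. At time $0$, start $s$ tests of every action, and arbitrary simulations on the remaining workers.
2. At times $0<t<\rho$, give each free worker an action maximizing $u_k$.
3. At time $\rho$ all tests have finished. Let $z$ maximize $\ell_k$. Call $k$ *near* if $\ell_z-\ell_k\le3\gamma$, and *far* otherwise. Create a fresh copy of $\mathbb A_{\rm seq}$ and an empty queue for each action.
4. From then on, handle each free worker as follows.
   - While the queue of the action requested by the copy begins with a finished simulation, remove that simulation and give its return to the copy.
   - Let $k$ be the action now requested. If $k$ is near, or its queue has fewer than $b$ entries, start a simulation of $k$ and append it to the queue.
   - Otherwise start a simulation of $z$ and ignore its return.

**Theorem 4.** *Let $n\ge M$ and $\gamma\le1$. Let $N_k$ count the selections of $k$ in $n$ rollouts of $\mathbb A_{\rm seq}$. Algorithm 1 is busy, and on every task its regret is at most*

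$$\mathrm{Regret}_{\mathbb A_{\rm seq}}(n)+\kappa M+18\gamma\rho KM+4\gamma\rho\sum_{k:\Delta_k>\gamma}\Delta_k\,\mathbb E[N_k].$$

The last sum is at most $\mathrm{Regret}_{\mathbb A_{\rm seq}}(n)$. The theorem also covers sequential search on a tree of any depth whose rollouts end in one of $K$ leaves, by taking the leaves as actions.

**Algorithm 2 (any number of workers).** With few workers, accurate tests must be collected in stages. Repeating all the doublings in each stage would be too costly. The algorithm therefore remembers an action $z$ that is known to occupy a worker cheaply for time $x$.

Fix $\eta\in(0,1)$ and put

$$\theta=\eta/5,\qquad g_i=2^{-i/\theta},\qquad \epsilon_i=\theta^2g_i/18,\qquad s_i=\lceil2\ln n/\epsilon_i^2\rceil.$$

Initially all actions are active, $z$ is arbitrary and $x=1$. Stage $i=1,2,\dots$ first starts $s_i$ new tests of each active action as workers become free. After that, let $y$ denote the time since the last of these tests started. Call an active action $k$ *certified* if the tests of this stage satisfy

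$$u^*-\ell_k+2\epsilon_i\le(1+\theta)(w_k-\epsilon_i). \tag{4}$$

For each free worker, apply the first rule that fits.

1. If no action is certified, deactivate every $k$ with $u_k<\ell^*-2\epsilon_i$, and begin the next stage with this worker.
2. If $g_{i-1}\le1/\rho$, start any active action.
3. Otherwise, if $y>x$, replace $z$ by a certified action and $x$ by $y$. Then, whether or not they were replaced, start $z$.

**Theorem 5.** *Algorithm 2 is busy. There is a constant $C'_\eta$ such that, for all $M,K,\rho,n$ and all tasks, its regret is at most*

$$C'_\eta H\ln n+(1+\eta)M\log_2\rho+10M.$$

By Thm. 2, the coefficient of $M\log_2\rho$ cannot be reduced below $1$, whatever constants multiply $H\ln n$ and $M$.

## 6 Related Works

The framework and the notion of excess regret are due to Liu et al. (2020a). Virtual loss (Chaslot et al., 2008) scores unfinished simulations pessimistically in order to spread out the workers. Bias caused by completion order is classical in parallel simulation (Glynn & Heidelberger, 1991). Kandasamy et al. (2018) analyze asynchronous workers whose evaluation times do not depend on what is evaluated.

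The closest theory concerns bandits with delayed feedback. With at most $\sigma$ missing returns, Joulani et al. (2013) obtain an additive term of order $\sigma\sum_k\Delta_k$. Schlisselberg et al. (2025) improve it by a factor $K$ for delays fixed in advance. Thm. 2 shows that neither bound extends to our setting, although $\sigma\le M$ for busy algorithms. Schlisselberg et al. (2026) obtain order $\sigma\log\sigma$ for delays that depend on the action but not on the return. For return-dependent delays, Lancewicki et al. (2021) and Han (2026) give upper and lower bounds in terms of delay quantiles, and the latter proves a lower bound with a factor $\log K$.

In those models the environment sets each delay as a number of rounds. Here that number can reach about $M\rho$, but it depends on what the master assigns to the other workers. Our results measure how much this control is worth.

We borrow three ideas from that literature. Optimistic values for missing returns, and lower bounds that hide rare outcomes behind long delays, appear in Lancewicki et al. (2021). Fixing a test sample and playing other rounds while it completes appears in Schlisselberg et al. (2026). Feeding a sequential algorithm from queues is due to Joulani et al. (2013).

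## 7 Conclusion

Keeping $M$ workers busy on simulations whose lengths differ by a factor $\rho$ costs about $M\log_2\rho$ in the worst case, and virtual wins attain this cost. We have not determined the minimax value for a fixed number of actions. It also remains open whether $C'_\eta$, which is exponential in $1/\eta$ in our proof, can be replaced by an absolute constant.

# Supplementary Material

Appendix A proves the lower bounds, and Appendix B proves the upper bounds.

## A Proofs: Lower Bounds

### A.1 The Lower Bound in Theorem 1

Put $d_1=1$, and $d_j=2^{j-\kappa}\rho$ for $2\le j\le\kappa$. If $\kappa\ge2$, then $d_2>1$ by the definition of $\kappa$. Hence all $d_j$ lie in $[1,\rho]$, and for $j\ge2$,

$$d_1+\dots+d_{j-1}=1+d_j-d_2<d_j. \tag{5}$$

Let $q=K^{-1/(\kappa+1)}$. Give the actions independent *levels* $G_k\in\{1,2,\dots\}$ with $\Pr(G_k>j)=q^j$. Action $k$ always takes time $d_{\min(G_k,\kappa)}$. It returns $1$ if $G_k>\kappa$, and $0$ otherwise. The probability that no action returns $1$ is

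$$(1-q^\kappa)^K\le e^{-1/q}\le q.$$

Fix a busy algorithm and one worker. For $j\le\kappa$, let $B_j$ be the event that the worker's $j$th simulation starts before time $d_j$ and has level greater than $j$.

No simulation of level at least $j$ finishes before time $d_j$. All decisions before that time are therefore functions of the values $\min(G_k,j)$ and the algorithm's own randomness. Given these, any specified action has level greater than $j$ with probability at most $q$. Thus $\Pr(B_j)\le q$.

Suppose that none of $B_1,\dots,B_\kappa$ occurs. Since $n\ge M\lceil\rho\rceil$, the worker receives a simulation whenever it is free before time $\rho$. Induction using (5) shows that, for every $j\le\kappa$, its $j$th simulation starts before $d_j$ and has level at most $j$. These $\kappa$ simulations all return $0$.

So with probability at least $1-(\kappa+1)q$, this worker contributes at least $\kappa$ to the regret. Summing over workers, some choice of levels gives regret at least $\kappa M(1-(\kappa+1)q)$. All nonzero gaps equal $1$, so by (3) UCT has regret at most $13K\ln n\le7\gamma^6M$. ∎

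### A.2 Proof of Theorem 2

We split the time axis into windows and give each window its own group of actions. Later groups run slowly so rarely that the algorithm cannot use them to skip earlier windows. Below, $o(1)$ refers to $\rho\to\infty$ with $\eta$ fixed, uniformly in $S$, $n$ and $\mathbb A$.

**The tasks.** Put $\theta=\eta/5$, $\lambda=\ln\rho$ and

$$r=\lambda^{3/\theta},\qquad J=\Big\lfloor\frac{(1-2\theta)\lambda}{\ln r}\Big\rfloor,\qquad m=\lceil\lambda r^{1/\theta}\rceil,\qquad K=Jm+1,$$

$$b_j=\rho^{2\theta}r^{j-1},\qquad \epsilon_j=\lambda^{-3j}/K,\qquad n_j=\lceil\lambda^2S/\epsilon_j\rceil.$$

Then $b_{J+1}\le\rho$ and $1/\epsilon_J\le K\rho^\theta$. For large $\rho$ we also have $K\le\lambda^{3+3/\theta^2}$ and, for $j\le J$,

$$n_j\le Sb_1\le n,\qquad n_j\epsilon_{j+1}\le2S/\lambda. \tag{6}$$

A *fast* simulation takes time $1$ and returns $1-\theta$. One action is always fast. The others form groups $1,\dots,J$ of $m$ actions each. For each action $k$ in group $j$, draw once and for all

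$$D_k=\min\{b_je^{Z_k},\,b_{j+1}\},$$

where the $Z_k$ are independent exponential variables with mean $\theta$. A simulation of $k$ is *slow* with probability $\epsilon_j$, and fast otherwise. A slow simulation takes time $D_k$.

In the *base task*, all slow simulations return $0$. The gaps in group $j$ are then $(1-\theta)\epsilon_j$.

Let $F_j$ be the event that some action of group $j$ has $D_k=b_{j+1}$. Then

$$\Pr(F_j^c)=(1-r^{-1/\theta})^m\le e^{-\lambda}.$$

On $F_j$, define *task $j$* by changing the slow return of the first such action to $1$. In task $j$, every other action has gap at least $\theta\epsilon_j$.

In all these tasks the nonzero gaps lie in $[\theta\epsilon_J,\epsilon_1]$. Hence $\sum_k\Delta_k\le1$, and $H\le K^2\rho^\theta/\theta\le\rho^\eta$ for large $\rho$.

Suppose, for a contradiction, that the regret is below $(1-\eta)S\log_2\rho$ on all of them. Couple all runs by sharing the algorithm's randomness, together with one independent uniform variable per rollout that decides whether it is slow. Probabilities below include the draw of the $Z_k$.

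Let $X$ be the expected number of slow simulations in the base task. The average regret on the base task is $(1-\theta)X$, so $X\le2S\lambda$.

**Step 1: the algorithm must reach time $b_{j+1}$ with few rollouts.** Let $E_j$ be the event that, in the base task, simulation number $n_j$ starts at or after time $b_{j+1}$.

The base task and task $j$ produce the same decisions before time $b_{j+1}$. On $F_j\setminus E_j$ they therefore share their first $n_j$ actions. In the base task, the expected number of simulations from group $j$ is at most $X/\epsilon_j$. Every simulation outside that group costs at least $\theta\epsilon_j$ in task $j$. Hence

$$2S\lambda\ \ge\ \theta\epsilon_j\big(n_j\Pr(F_j\setminus E_j)-X/\epsilon_j\big)\ \ge\ \theta S\big(\lambda^2\Pr(F_j\setminus E_j)-2\lambda\big).$$

It follows that

$$\Pr(E_j)\ge1-\frac4{\theta\lambda}-e^{-\lambda}=1-o(1).$$

The rest of the proof concerns only the base task.

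**Step 2: a measure of progress.** Define

$$\phi_j(v)=\int_{2b_j}^{b_{j+1}}\mathbf 1[v\le x]\,\frac{dx}{x^2}.$$

The *$j$-gain* of a simulation running during $[t,t+D]$ is $\int_t^{t+D}\phi_j(v)\,dv$. On $E_j$, only the first $n_j$ simulations can have positive $j$-gain. By the speedup requirement, their $j$-gains then sum to

$$\int_{2b_j}^{b_{j+1}}\frac{W(x)}{x^2}\,dx\ge S\ln(r/2).$$

We bound two parts of this sum using (6).

- Since $\phi_j\le1/b_1$, the fast simulations among the first $n_j$ contribute at most $S$.
- Any one simulation has $j$-gain at most $\int_0^\infty\phi_j=\ln(r/2)$. So the slow simulations from groups after $j$, among the first $n_j$, contribute at most $(2S/\lambda)\ln(r/2)$ in expectation.

Let $\Gamma$ be the sum, over $j\le J$, of the $j$-gains of all slow simulations from groups $i\le j$. Since $\ln r\to\infty$ and $\ln r=o(\lambda)$, Step 1 gives

$$\mathbb E[\Gamma]\ge JS\big[(1-o(1))\ln(r/2)-1\big]=(1-2\theta-o(1))S\lambda. \tag{7}$$

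**Step 3: one slow simulation gains little more than $\ln2$.** Consider a slow simulation of an action $k$ in group $i$, started at time $t$. Since $\sum_{j\ge i}\phi_j(v)\le1/\max(v,2b_i)$, its contribution to $\Gamma$ is at most

$$\int_t^{t+D_k}\frac{dv}{\max(v,2b_i)}\le\ln2+\ln_+\frac{D_k}{\max(t,b_i)}, \tag{8}$$

where $\ln_+=\max(\ln,0)$. Indeed, for $t\ge b_i$ the integral is at most $\ln(1+D_k/t)$. For $t<b_i$ it is at most its value at $t=0$, which is at most $\frac12+\ln(D_k/b_i)$.

Fix $h\le n$ and an action $k$ in group $i$. Let $I$ indicate that simulation $h$ is a slow simulation of $k$, and let $t$ be its start time. We claim that

$$\mathbb E\Big[I\,\ln_+\frac{D_k}{\max(t,b_i)}\Big]\le\theta\,\mathbb E[I]. \tag{9}$$

Condition on all randomness except $Z_k$. Consider the reference run in which $D_k$ takes its largest value $b_{i+1}$. This run is now deterministic, and the actual run makes the same decisions as it does before time $D_k$.

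The variable on the left of (9) can be positive only if $t<D_k$. It therefore vanishes unless simulation $h$ of the reference run is a slow simulation of $k$. In that case let $t_0$ be its start time, and put $t'=\max(t_0,b_i)$. By memorylessness of $Z_k$, the conditional expectation is at most

$$\mathbb E\ln_+(D_k/t')\le\theta\Pr(D_k>t').$$

Finally, $D_k>t'$ implies $I=1$. This proves (9).

Summing (8) and (9) over $h$ and $k$ gives $\mathbb E[\Gamma]\le(\ln2+\theta)X$. By (7), the average regret on the base task is

$$(1-\theta)X\ge\frac{(1-\theta)(1-2\theta-o(1))}{1+\theta/\ln2}\,S\log_2\rho\ge(1-4.5\theta-o(1))\,S\log_2\rho.$$

For large $\rho$ this exceeds $(1-\eta)S\log_2\rho$, a contradiction. ∎

### A.3 Proof of Theorem 3

Action 1 yields $(V,D)=(0,1)$ with probability $1/4$, and $(1,\rho)$ otherwise. Action 2 always yields $(1/2,2)$, so its gap is $1/4$.

At time $0$ both actions have the same initial value of $Q$. Rule (2) therefore gives each of them $M/2$ workers. With probability at least $1-(3/4)^3>1/2$, some simulation of action 1 ends at time $1$.

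On this event $Q_1=0$ throughout $[1,\rho)$. During that period the index of action 1 is at most

$$\sqrt{\frac{2\ln(M\lceil\rho\rceil)}{M/2}}<\frac12.$$

Whenever a worker finishes action 2 before time $\rho$, we have $Q_2=1/2$, so the worker receives action 2 again. Each of the $M/2$ workers that began on action 2 thus runs it at least $\rho/2$ times. The regret is at least $\frac12\cdot\frac M2\cdot\frac\rho2\cdot\frac14=M\rho/32$. ∎

## B Proofs: Upper Bounds

### B.1 Accurate Tests and Long Simulations

Call a batch of $s$ tests of action $k$ *$\epsilon$-accurate* if both of the following hold:

- the mean of all $s$ returns is within $\epsilon$ of $\mu_k$;
- for every $y$, the fraction of tests with $D\ge y$ is at most $p_k(y)+\epsilon$.

By Hoeffding's inequality, the first condition fails with probability at most $2e^{-2s\epsilon^2}$. The same bound holds for the second. Indeed, the empirical distribution function $\hat F_s$ of $s$ independent samples from $F$ satisfies $\Pr(\sup|\hat F_s-F|>\epsilon)\le2e^{-2s\epsilon^2}$ (Massart, 1990).

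Suppose that the tested actions include an optimal one, that their batches are $\epsilon$-accurate, and that all these tests started at least $y$ time units ago. The full mean of batch $k$ lies in $[\ell_k,u_k]$, and every unfinished test has $D\ge y$. Therefore

$$\ell_k-\epsilon\le\mu_k\le u_k+\epsilon,\qquad \Delta_k\le u^*-\ell_k+2\epsilon,\qquad w_k\le p_k(y)+\epsilon. \tag{10}$$

Next, suppose that some simulations are marked when they start, each with a threshold $x$, and that the marks and thresholds depend only on the past. Call a marked simulation *long* if $D\ge x$. Every simulation is a fresh draw, so

$$\mathbb E\sum_{\text{marked}}p_k(x)=\mathbb E[\text{number of long simulations}], \tag{11}$$

where $k$ is the action of the marked simulation.

### B.2 Theorem 4 and the Upper Bound in Theorem 1

Since $\gamma\le1$, we have $M\ge2K$, so $Ks\le M$ and Step 1 is feasible. Also $\gamma M\ge1$. Put $\epsilon=\gamma^3$ and $T=M\lceil\rho\rceil\le2\rho M$.

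Because $2s\epsilon^2\ge2\ln n$, all batches are $\epsilon$-accurate except with probability $4K/n^2$. That event contributes at most $4K/n\le4\gamma M$ to the regret. It remains to bound the regret on its complement.

**Before time $\rho$.** The simulations started at time $0$ cost at most $M$. By (10), an action chosen at time $t\in(0,\rho)$ satisfies

$$\Delta_k\le w_k+2\epsilon\le p_k(t)+3\epsilon.$$

Mark this simulation with threshold $t$. A worker's first marked simulation starts no earlier than time $1$, and each long simulation at least doubles its clock. Its $j$th long simulation thus starts no earlier than $2^{j-1}$. So every worker has at most $\kappa-1$ long simulations, whether or not the tests are accurate.

There are at most $\rho M$ marked simulations. By (11), the regret before time $\rho$ is at most $\kappa M+3\gamma\rho M$.

**From time $\rho$ on.** Accuracy gives $\Delta_z\le2\gamma^3$. It also gives $\Delta_k\le5\gamma$ for near actions and $\Delta_k>\gamma$ for far actions. We distinguish three kinds of simulations.

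*Simulations consumed by the copy.* Generate the successive entries of each queue from its own independent sequence of draws. Entries are consumed in the order they were started. The copy therefore executes an initial part of an ordinary $n$-rollout run of $\mathbb A_{\rm seq}$ on these sequences. Let $N_k$ be the counts of that full run. The consumed simulations cost at most $\sum_k\Delta_kN_k$, whose expectation is $\mathrm{Regret}_{\mathbb A_{\rm seq}}(n)$.

*Simulations left in the queues.* An entry is appended at time $t$ only if the queue is empty or its first entry is unfinished. All entries then started in $(t-\rho,t]$, so no queue ever has more than $T$ entries. A far queue has at most $b\le2\gamma M$ entries. The leftovers therefore cost at most $K\max(5\gamma T,b)\le10\gamma\rho KM$.

*Ignored simulations of $z$.* Suppose that one starts at time $t$ while the copy waits for a far action $k$. The queue of $k$ then has $b$ entries, all of which finish by time $t+\rho$. If the copy waits for $k$ again at or after $t+\rho$, it has consumed those entries.

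Consequently, the start times of the ignored simulations caused by $k$ can be covered by at most $1+N_k/b$ half-open intervals of length $\rho$. Their total cost over all far actions is at most

$$2\gamma^3T\sum_{k\text{ far}}\Big(1+\frac{N_k}b\Big)\le4\gamma\rho KM+4\gamma\rho\sum_{k:\Delta_k>\gamma}\Delta_kN_k.$$

Adding all contributions and using $K\ge2$ proves Theorem 4.

For $\mathbb A_{\rm seq}=\mathrm{UCT}$, inequality (3) bounds the last term of Theorem 4 by

$$52\rho K\ln n=26\rho\gamma^6M\le13\gamma\rho KM.$$

This gives the upper bound in Theorem 1. ∎

### B.3 Proof of Theorem 5

Draw in advance a batch for every action and every stage $i\le n$. Except with probability $4Kn\cdot n^{-4}$, each is accurate to the $\epsilon_i$ of its stage. The exceptional event contributes at most $4/n\le2M$ to the regret. We bound the regret on its complement.

**Elimination.** We claim that optimal actions stay active, and that every action surviving stage $i$ has gap at most $g_i$. Write $\epsilon=\epsilon_i$.

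By (10), an optimal action $k$ satisfies $u_k\ge\mu_k-\epsilon\ge\ell^*-2\epsilon$, so it survives. When the stage ends, (4) fails for every active action. Rearranging gives

$$\theta w_k<u^*-u_k+4\epsilon. \tag{12}$$

Applying (12) to an action with $u_k=u^*$ gives $\ell^*\ge u^*-4\epsilon/\theta$. Every survivor thus has $u^*-u_k\le6\epsilon/\theta$, and then (12) gives $w_k\le10\epsilon/\theta^2$. By (10),

$$\Delta_k\le(u^*-u_k)+w_k+2\epsilon\le18\epsilon/\theta^2=g_i.$$

This proves the claim. Since $g_0=1$, every action active in stage $i$ has gap at most $g_{i-1}$.

**Tests.** The tests of a suboptimal action $k$ cost at most

$$\Delta_k\sum_{i:\,g_{i-1}\ge\Delta_k}\frac{3\ln n}{\epsilon_i^2}\le C'_\eta\frac{\ln n}{\Delta_k},\qquad C'_\eta=4\cdot18^2\,\theta^{-4}\,4^{1/\theta}.$$

**Rule 2.** A certified action has an unfinished test, so Rules 2 and 3 apply only while $y<\rho$. Rule 2 therefore starts at most $2\rho M$ simulations in stage $i$, each costing at most $g_{i-1}$. The values $g_{i-1}\le1/\rho$ sum to at most $2/\rho$. Hence this rule costs at most $4M$.

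**Rule 3.** The pair $(z,x)$ always satisfies $1\le x\le\rho$. With accurate tests it also satisfies

$$\Delta_z\le(1+\theta)\,p_z(x). \tag{13}$$

Initially this holds because $p_z(1)=1$. After each update it follows from (4) and (10).

Mark each simulation started by Rule 3 with the current value of $x$, which is at least $y$. Let $x_{i-1}$ and $x_i$ be the values of $x$ at the beginning and end of stage $i$. Suppose that one worker starts long simulations in this stage when $y$ equals $y_1<\dots<y_h$. Then

$$y_{j+1}\ge y_j+\max(y_j,x_{i-1}),\qquad y_h\le x_i.$$

It follows that $h\le2+\log_2(x_i/x_{i-1})$.

Rule 3 is used in at most $1+\theta\log_2\rho$ stages, and the logarithms telescope. Each worker therefore has at most $(1+2\theta)\log_2\rho+2$ long simulations, whether or not the tests are accurate. By (11) and (13), the expected cost of Rule 3 is at most

$$(1+\theta)M\big[(1+2\theta)\log_2\rho+2\big]\le(1+\eta)M\log_2\rho+4M.$$

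Adding the four contributions proves the theorem. ∎

### B.4 A Bound for Few Actions

This section justifies the remark in Sec. 4.3. Consider the busy algorithm that tries each action once and then maximizes

$$\frac{N_kQ_k+O_k}{\overline N_k}+\sqrt{\frac{2\ln n}{\overline N_k}}.$$

Except with probability $2Kn^{-3}$, for all $k$ and all $s\le n$, the first $s$ simulations of $k$ have mean within $\sqrt{2\ln n/s}$ of $\mu_k$. On that event, an optimal action has index at least its mean, while action $k$ has index at most

$$\mu_k+\frac M{\overline N_k}+2\sqrt{\frac{2\ln n}{\overline N_k}}.$$

A suboptimal action is therefore selected only while $\overline N_k\le\max\{2M/\Delta_k,\ 32\ln n/\Delta_k^2\}$. The regret is at most $2KM+33H\ln n+1$. ∎
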